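# Why Can Transformers Execute Inside-Outside? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Panigrahi, Ge and Arora (2023) showed that a transformer can execute the Inside-Outside algorithm for any PCFG with $N$ non-terminals on sentences of length at most $L$, using $2L-1$ layers, $N$ heads and $2NL+1$ embedding dimensions. They also gave a larger construction with hard attention. We give short, self-contained proofs of both results. Each transformer is written as a three-step program, and one elementary lemma turns the steps into attention heads. For hard attention, we compute outside probabilities by running the inside layers backwards, which also roughly halves the width and the number of heads. For relative positions, we obtain the original bounds with no position biases and no separate matrix design for each recursion.

## 1 Introduction

Parse trees can be partly recovered from the embeddings of masked language models (Hewitt and Manning, 1999). To explain this, Zhao et al. (2023) constructed transformers that execute the Inside-Outside algorithm (Baker, 1979). They also showed that this algorithm predicts masked words optimally on text drawn from a probabilistic context-free grammar (PCFG).

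The algorithm consists of two recursions, but verifying the transformers takes several pages. Most of the effort goes into the outside recursion. There a span collects terms that involve its siblings, and the siblings are stored at tokens outside the span. The inside table is therefore first shifted to neighboring tokens.

> *(Qs 1): Can hard attention compute outside probabilities using only the tokens where the inside probabilities already are?*

The construction with $N$ heads has a further cost. Each of the three sums in the recursions needs its own alignment of rotated keys, block-diagonal queries and position biases, and each alignment is checked separately.

> *(Qs 2): Can one argument replace these three calculations?*

### 1.1 This paper

For Qs 1, we let each parent span send its outside probability to its children. The parent's outside probability is the attention score, and the siblings' inside probabilities form the value. Only the two endpoints of the parent take part, exactly as in the inside pass, so no table has to move (Theorem 3.1). This is the familiar view of the outside pass as backpropagation (Eisner, 2016), applied to attention layers.

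For Qs 2, we reserve one group of key and query coordinates for each offset between tokens. A head can then evaluate an independently chosen bilinear form at every offset, and the recursions can be transcribed term by term (Theorem 3.2). Here we keep two ideas of Zhao et al.: storing inside probabilities at right endpoints and outside probabilities at left endpoints, and using position vectors inside a ReLU as a gate.

The table compares the sizes. All models have $2L-1$ layers, and $\mathcal I$ is the set of in-terminals, so $|\mathcal I|<N$.

| Construction | Embedding size | Heads per layer |
|---|---|---|
| Hard attention, Zhao et al. (their Theorem 3.1) | $(4N+1)L$ | $4N$ |
| Hard attention, Theorem 3.1 below | $(2N+1)L$ | $2\lvert\mathcal I\rvert+1$ |
| Relative positions, Zhao et al. (their Theorem 3.2) | $2NL+1$ | $N$ |
| Relative positions, Theorem 3.2 below | $2NL+1$ | $N$ |

Our proofs also cover two boundary cases that the original proofs leave untreated. Those proofs initialize the root span as $(1,L)$, although the sentence may be shorter. Their shift to the right also leaves no token for spans that end at the last word. We need no padding or boundary tokens for either case.

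## 2 Preliminaries

### 2.1 Attention

We use the two attention modules of Zhao et al. (2023). The input is a sentence $w_1\dots w_n$ with $n\le L$, and token $i$ has an embedding $e_i\in\mathbb R^d$. A layer updates all tokens simultaneously by

$$e_i\leftarrow e_i+\sum_h\sum_{k=1}^n a^h_{i,k}\,V_he_k ,$$

where head $h$ has matrices $Q_h,K_h,V_h\in\mathbb R^{d\times d}$. Write $z^+$ for the coordinatewise ReLU of $z$. With *hard attention*, the scores are

$$a^h_{i,k}=\big((K_he_k)^\top Q_he_i\big)^+, \tag{1}$$

and for each $h$ and $i$ at most one of them is positive. With *relative positions*, the scores in layer $\ell$ are

$$a^h_{i,k}=\big((K_he_k+p_{k-i}-b_{k-i,\ell})^+\big)^\top Q_he_i . \tag{2}$$

The vectors $p_t\in\mathbb R^d$ are shared by all heads and layers, and the biases $b_{t,\ell}$ are scalars. We call $k-i$ the *offset*.

As in the original constructions, arithmetic is exact, and neither feed-forward modules nor normalization are used. An unused head has $V_h=0$.

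### 2.2 PCFG and parsing

A PCFG has a finite vocabulary and $N$ non-terminals, divided into two nonempty sets. The in-terminals $A\in\mathcal I$ have rules $A\to BC$, and the pre-terminals have rules $A\to w$. Absent rules have probability zero. Let $r\in\mathbb R^N$ be the indicator vector of the start symbol $\mathrm{Root}\in\mathcal I$.

The binary rules define three bilinear maps $\mathbb R^N\times\mathbb R^N\to\mathbb R^N$, according to whether $A$ is the parent, the left child or the right child:

$$
\begin{aligned}
\pi(u,v)[A]&=\textstyle\sum_{B,C}\Pr[A\to BC]\,u[B]\,v[C],\\
\lambda(u,v)[A]&=\textstyle\sum_{B,C}\Pr[B\to AC]\,u[B]\,v[C],\\
\rho(u,v)[A]&=\textstyle\sum_{B,C}\Pr[B\to CA]\,u[B]\,v[C].
\end{aligned}
$$

A *span* is a pair $(i,j)$ with $1\le i\le j\le n$. Its inside and outside probabilities $\alpha_{i,j},\beta_{i,j}\in\mathbb R^N$ are given by $\alpha_{i,i}[A]=\Pr[A\to w_i]$ and

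$$\alpha_{i,j}=\sum_{i\le k<j}\pi(\alpha_{i,k},\alpha_{k+1,j})\qquad(i<j), \tag{3}$$

$$\beta_{i,j}=\mathbb 1[(i,j)=(1,n)]\,r+\sum_{k<i}\rho(\beta_{k,j},\alpha_{k,i-1})+\sum_{k>j}\lambda(\beta_{i,k},\alpha_{j+1,k}). \tag{4}$$

Both vectors are zero when $(i,j)$ is not a span. Sums over $k$ always range over existing tokens, $1\le k\le n$.

A model *executes the Inside-Outside algorithm* if its layers compute (3) by increasing span length and then (4) by decreasing span length. At the end, token $j$ must hold $\alpha_{i,j}$ and token $i$ must hold $\beta_{i,j}$, in coordinates that depend only on $j-i$.

### 2.3 Storing the tables

In both constructions, the first $2NL$ coordinates of an embedding form two arrays, $x$ and $y$. Each array has $L$ *blocks* of $N$ coordinates. We write

$$x(i,j),\ \ y(i,j)\qquad\text{for block number }(j-i)\bmod L\text{ of these arrays at token }i .$$

Thus token $i$ holds row $i$ of two tables whose columns are read modulo $L$. The columns $1,\dots,L$ of a row occupy distinct blocks. The location of a block depends only on $j-i$, so the same weight matrix addresses it at every token.

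## 3 Parsing using Transformers

Section 3.1 states the two constructions, and Section 3.2 recalls their link to masked language modeling. Complete proofs are in Appendix A.

### 3.1 Executing the Inside-Outside algorithm

**Theorem 3.1 (Hard attention).** *For every PCFG and every $L$, some model with hard attention (1), embedding size $(2N+1)L$, $2L-1$ layers and $2|\mathcal I|+1$ heads per layer executes the Inside-Outside algorithm on every sentence of length at most $L$.*

*Proof sketch.* Store $\alpha_{i,j}$ at both endpoints of its span. Each coordinate of (3) is then a bilinear form in $e_i$ and $e_j$, so it is an attention score. For the outside pass, visit the spans in the opposite order. Every left child of $(i,j)$ starts at $i$, and its sibling is stored at $j$. So when $i$ attends to $j$ with score $\beta_{i,j}[B]$, one value vector delivers the contribution of the parent label $B$ to all left children. Attention from $j$ to $i$ does the same for right children. See Appendix A.2.

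Adding unused coordinates and heads gives the sizes stated by Zhao et al. With relative positions, one head per non-terminal is enough.

**Theorem 3.2 (Relative positional embeddings).** *For every PCFG and every $L$, some model with attention (2), embedding size $2NL+1$, $2L-1$ layers and $N$ heads per layer executes the Inside-Outside algorithm on every sentence of length at most $L$. Its input embeddings depend only on the words, and all biases $b_{t,\ell}$ are zero.*

In this model, the $k$-th term of a recursion is the score given to token $k$, and attention adds the terms. The proof is in Appendix A.3.

### 3.2 Masked language modeling for PCFG

For completeness we include Theorem 3.3 of Zhao et al., with the standard argument (Appendix A.4). At a masked position $k$, initialize $\alpha_{k,k}[A]=\sum_w\Pr[A\to w]$.

**Theorem 3.3.** *Suppose that sentences are drawn from a PCFG and that, given the length, the masked positions are chosen independently of the words. Then the expected cross-entropy at a masked position $i$ is minimized by predicting $w$ with probability proportional to $\sum_A\beta_{i,i}[A]\Pr[A\to w]$.*

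## 4 Related Works

**Transformers and grammars.** The closest work is Zhao et al. (2023), whose theorems we reprove. We know of no other proof with these bounds for general PCFGs. Jerad et al. (2026) recognize all context-free languages with logarithmically many looped layers and $O(n^6)$ padding tokens. Nandakumar et al. (2026) give constructions for bounded-depth grammars, and Zhou et al. (2026) for balanced binary grammars. Allen-Zhu and Li (2023) and Parley (2026) look for related computations in trained models.

**Techniques.** Obtaining outside values by reversing the inside computation is classical (Goodman, 1998; Eisner, 2016). Our observation is that a reversed step fits a hard attention layer with the same attention pattern as the forward step. Describing transformers by programs follows the spirit of Weiss et al. (2021). Cyclic indexing, and separating two kinds of data by sign before a ReLU, are standard devices.

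## 5 Conclusion

Both transformers for the Inside-Outside algorithm can be verified directly from the recursions. With hard attention, the two endpoints of a span compute its inside probability and later distribute its outside probability. With relative positions, each term of a recursion is assigned to its own offset.

## Limitation

Like the original theorems, ours concern ReLU attention with exact arithmetic, and the depth grows linearly with $L$. They do not show that training finds these weights. We do not revisit the approximation and probing results of Zhao et al., which rest on experiments.

## Appendix A. Missing Proofs in Section 3

### A.1 What one head can compute

Besides $x$ and $y$, an embedding has $L$ one-hot position coordinates in the hard attention model, and one coordinate equal to $1$ in the relative position model. These coordinates never change. In both models the constant $1$ is therefore a linear function of the embedding, so affine maps can be treated as linear.

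**Lemma A.1.**

**(a)** *Fix the preceding layers, an offset $t$, and a function $F(e,e')$ that is affine in each argument. Some head of type (1) has scores $a_{i,k}=F(e_i,e_k)^+$ for $k=i+t$, and $a_{i,k}=0$ otherwise.*

**(b)** *Fix $M\ge1$ and set all biases to zero. There are vectors $p_t$ with the following property. For each $|t|<L$, let $z_t(e)\in\mathbb R^N$ be a fixed block of $e$ or the all-ones vector, and let $F_t$ be a bilinear form on $\mathbb R^N\times\mathbb R^d$. Then some head of type (2) has scores*

$$a_{i,k}=F_t\big(z_t(e_k)^+,\,e_i\big),\qquad t=k-i,$$

*whenever all coordinates of $e_k$ are at most $M$.*

*Proof.* (a) There are finitely many sentences of length at most $L$, so all values $F(e_i,e_k)$ are at most some $\zeta$. The indicator $\mathbb 1[k-i\ne t]$ is bilinear in the one-hot positions. Take $K=I$ and choose $Q$ so that $e_k^\top Qe_i=F(e_i,e_k)-\zeta\,\mathbb 1[k-i\ne t]$.

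(b) Since $(2L-1)N\le d$, each offset $t$ can have its own group of $N$ key and query coordinates. Write $F_t(u,e)=u^\top Q_te$. Let $Ke$ and $Qe$ equal $z_t(e)$ and $Q_te$ on group $t$, and zero outside the groups. Let $p_t$ be $0$ on group $t$ and $-M$ elsewhere. Then $(Ke_k+p_t)^+$ equals $z_t(e_k)^+$ on group $t$ and vanishes elsewhere. ∎

In particular, a head of either type can have score $1$ at one offset $t$ and score $0$ elsewhere. It then adds a chosen affine function of $e_{i+t}$ to $e_i$ if token $i+t$ exists, and adds nothing otherwise. We call this a *copy head*.

### A.2 Proof of Theorem 3.1

Initially $x(i,i)=\alpha_{i,i}$ and all other blocks are zero. Every score requested below is nonnegative, so Lemma A.1(a) produces it exactly.

**Inside probabilities.** For $\ell=1,\dots,L-1$, one layer does the following for every span $(i,j)$ with $j-i=\ell$:

$$\text{add}\quad\sum_{i\le k<j}\pi\big(x(i,k),\,x(j,k+1)\big)\quad\text{to both }x(i,j)\text{ and }x(j,i).$$

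Coordinate $A$ of this sum is a bilinear form in $e_i$ and $e_j$, and it vanishes unless $A\in\mathcal I$. Use it as the score of two heads, with offsets $\ell$ and $-\ell$. Their values are the constant unit vectors of the two target coordinates. By (3) and induction on $\ell$, these layers give $x(i,j)=x(j,i)=\alpha_{i,j}$ for every span.

**Layer $L$.** A copy head with offset $0$ adds $r$ to $y(i,1)$, and a copy head with offset $1$ subtracts it. Both values are linear in the one-hot position of the attended token. The two heads cancel except at the last token, leaving only $y(n,1)=r$.

**Outside probabilities.** For $\ell=L-1,\dots,1$, one layer does the following for every span $(i,j)$ with $j-i=\ell$, where $u=y(i,j)+y(j,i)$:

$$
\begin{aligned}
y(i,k)&\mathrel{+}=\lambda\big(u,\,x(j,k+1)\big)&&(i\le k<j),\\
y(j,k+1)&\mathrel{+}=\rho\big(u,\,x(i,k)\big)&&(i\le k<j),\\
y(i,j)&\mathrel{+}=y(j,i).
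\end{aligned}
$$

The first line, taken over all $k$, adds to $e_i$ a vector of the form $\sum_{B\in\mathcal I}u[B]\,V_Be_j$. It therefore takes $|\mathcal I|$ heads with offset $\ell$ and scores $u[B]$. The second line likewise takes $|\mathcal I|$ heads with offset $-\ell$. The third takes one copy head.

We claim that $u=\beta_{i,j}$. Assume this for all longer spans. Before $(i,j)$ is processed, the blocks $y(i,j)$ and $y(j,i)$ have together received exactly:

- the vector $r$, if $(i,j)=(1,n)$;
- $\rho(\beta_{k,j},\alpha_{k,i-1})$ from each parent $(k,j)$ with $k<i$;
- $\lambda(\beta_{i,k},\alpha_{j+1,k})$ from each parent $(i,k)$ with $k>j$.

These are the terms of (4), which proves the claim. The third line then makes $y(i,j)=\beta_{i,j}$, and shorter spans never change this block. For $i=j$ the two blocks coincide, so the same list shows that $y(i,i)=\beta_{i,i}$ at the end.

We used $(L-1)+1+(L-1)$ layers, at most $2|\mathcal I|+1$ heads in each, and $2NL+L$ coordinates. ∎

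### A.3 Proof of Theorem 3.2

Choose $M\ge1$ to bound all inside and outside probabilities of the finitely many sentences of length at most $L$. At each stage below, every coordinate will be $0$, $1$, such a probability, or its negative. Hence Lemma A.1(b) applies in every layer, with the same vectors $p_t$. We take $F_t=0$ at offsets that are not mentioned.

Initially $x(i,i)=\alpha_{i,i}$, $y(i,i)=r$, and all other blocks are zero. This embedding depends only on $w_i$.

**Inside probabilities.** For $\ell=1,\dots,L-1$, one layer does the following at every token $i$, with $j=i-\ell$:

$$x(i,j)\mathrel{+}=\sum_{j\le k<i}\pi\big(x(k,j)^+,\,x(i,k+1)\big).$$

The $k$-th term is bilinear in a rectified block of $e_k$ and a block of $e_i$, and the locations of these blocks depend only on $k-i$ and $\ell$. By the lemma, its coordinate $A$ is the score $a_{i,k}$ of one head. The value of that head is the constant unit vector of the target coordinate. This takes $|\mathcal I|$ heads.

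By induction, the layer writes $\alpha_{j,i}$ if $j\ge1$ and changes nothing otherwise. Indeed, for $j\ge1$ the sum is (3). For $j\le0$ we have $k<j+L\le L$, so $x(k,j)=x(k,j+L)$ is still zero. After these layers, $x(i,j)=\alpha_{j,i}$ for all $1\le j\le L$.

Since $|\mathcal I|<N$, each of these layers has a spare head. Make it a copy head with offset $\ell$ that adds $-r$ to $y(i,i+\ell-1)$ and $r$ to $y(i,i+\ell)$. It moves $r$ one column to the right as long as token $i+\ell$ exists. Afterwards $y(i,n)=r$, and the rest of $y$ is zero.

**Layer $L$.** A copy head with offset $-1$ performs, for $i\ge2$ and all $L$ columns $j$,

$$y(i,j)\mathrel{-}=x(i-1,j)+y(i-1,j).$$

The copies of $r$ cancel in every row except the first. Hence

$$y(i,j)=\mathbb 1[(i,j)=(1,n)]\,r-\alpha_{j,i-1}\qquad(1\le j\le L). \tag{5}$$

Columns $j\ge i$ now hold the first term of (4), and in particular $y(1,L)=\beta_{1,L}$. Columns $j<i$ hold the negated inside probabilities of the possible left siblings.

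**Outside probabilities.** For $\ell=L-2,\dots,0$, one layer does the following at every token $i$, with $j=i+\ell$:

$$y(i,j)\mathrel{+}=\sum_{j-L<k<i}\rho\big(y(k,j)^+,\,-y(i,k)\big)+\sum_{k>j}\lambda\big(y(i,k),\,x(k,j+1)^+\big).$$

The two sums use disjoint sets of offsets, namely $\ell-L<t<0$ and $t>\ell$. Each term has the form required by the lemma. As before, one head computes each coordinate, so $N$ heads suffice.

We claim that the layer makes $y(i,j)=\beta_{i,j}$ if $j\le L$, and changes nothing otherwise. Assume this for the preceding outside layers. Then every row satisfies $y(i,k)=\beta_{i,k}$ for $i+\ell<k\le L$, and its other blocks are still given by (5).

- If $j\le L$, the condition $k>j-L$ is automatic, and the terms are $\rho(\beta_{k,j},\alpha_{k,i-1})$ and $\lambda(\beta_{i,k},\alpha_{j+1,k})$. For $j\le n$ they complete (4). For $j>n$ they all vanish, so the block stays zero.
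- If $j>L$, the second sum is empty. In the first sum $1\le j-L<k$, so $y(k,j)=y(k,j-L)\le0$ by (5). The ReLU makes every term zero.

This proves the claim. At the end, $x(j,i)=\alpha_{i,j}$ and $y(i,j)=\beta_{i,j}$ for every span. We used $2L-1$ layers, at most $N$ heads in each, and $2NL+1$ coordinates. ∎

### A.4 Proof of Theorem 3.3

Unrolling (4) shows that $\beta_{i,i}[A]$ is the total weight of the parse trees with label $A$ at position $i$, omitting the factor $\alpha_{i,i}[A]$. So a sentence has probability $\beta_{i,i}^\top\alpha_{i,i}$. Moreover, $\beta_{i,i}$ does not depend on $\alpha_{i,i}$ and is linear in each $\alpha_{k,k}$ with $k\ne i$.

Summing over the words at the other masked positions therefore amounts to the initialization in Section 3.2. It follows that $\sum_A\beta_{i,i}[A]\Pr[A\to w]$ is the probability of generating a sentence of length $n$ with the visible words and with $w_i=w$. Since the mask is independent of the words given $n$, normalizing gives the conditional distribution $p$ of $w_i$ given the masked sentence. Any prediction $q$ has conditional cross-entropy $H(p)+\mathrm{KL}(p\,\|\,q)$, which is smallest at $q=p$. ∎
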